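# Weak convergence of a sequential subgradient extragradient algorithm for variational inequalities and convex feasibility: an exact condition on controls of finite type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space on which $x\mapsto\|x\|^{p-2}Jx$ is weakly sequentially continuous for some $p>1$. We apply the Krasnoselskii-type subgradient extragradient algorithm to a countable system of monotone $K$-Lipschitz variational inequalities and relatively nonexpansive maps with a common solution. Each step uses one member of the system, and each member is used infinitely often. We consider orders of use (controls) of finite type, a class that contains all controls of finite systems and all controls with bounded gaps. For these we give a combinatorial condition that guarantees weak convergence to a common solution. Whenever the condition fails, there are data in $\ell_2$ for which the iterates do not converge weakly. The convergence theorem contains that of Chidume and Nnakwe (Fixed Point Theory Appl. 2018:16). The same construction gives four closed convex subsets of $\ell_2$ with a common point, and an order in which the successive metric projections onto them do not converge weakly.

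**MSC:** Primary 47J25; secondary 47H09; 47J20; 46C05

**Keywords:** Subgradient extragradient algorithm; Variational inequality; Relatively nonexpansive maps; Unrestricted products; Convex feasibility

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:E\to E^*$. The solutions of the *variational inequality* for $f$ on $C$ form the set
$$\mathrm{VI}(f,C)=\{v\in C:\langle y-v,f(v)\rangle\ge0\ \text{ for all } y\in C\}.$$
For monotone Lipschitz $f$, the extragradient method of Korpelevich [17] approximates a solution with two projections onto $C$ per step. Censor, Gibali and Reich [9] showed in Hilbert spaces that a half-space can serve for the second projection.

Chidume and Nnakwe [10] carried this method to Banach spaces. In the notation of Sect. 3, one step of their algorithm for the data $(f,C,T)$ sends $v$ to $A_{f,C,T}(v)$, where
$$
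\begin{cases}
y=\Pi_CJ^{-1}(Jv-\tau f(v)),\\
H=\{w\in E:\langle w-y,\,Jv-\tau f(v)-Jy\rangle\le0\},\\
t=\Pi_HJ^{-1}(Jv-\tau f(y)),\\
A_{f,C,T}(v)=J^{-1}\big(\beta Jv+(1-\beta)JTt\big).
\end{cases}\tag{1.1}
$$

**Theorem 1.1** (Chidume and Nnakwe [10, Theorem 4.5]). *Let $E$ be uniformly smooth and 2-uniformly convex, with $J$ weakly sequentially continuous. Let $f$ be monotone and $K$-Lipschitz, and let $T_1,T_2,\ldots:E\to E$ be relatively nonexpansive, with $\mathcal V=\mathrm{VI}(f,C)\cap\bigcap_iF(T_i)\ne\emptyset$. Put*
$$S=J^{-1}\sum_i\delta_i\big(\gamma_iJ+(1-\gamma_i)JT_i\big),\qquad \gamma_i,\delta_i\in(0,1),\quad\sum_i\delta_i=1.$$
*If $0<\tau<\alpha/K$ and $0<\beta<1$, then $v_{k+1}=A_{f,C,S}(v_k)$ converges weakly to a point of $\mathcal V$.*

Other work in Banach spaces has obtained strong convergence by changing the iteration, for example [8, 18]. Here we keep the step (1.1) and address a different restriction. Every step in Theorem 1.1 projects onto $C$ and evaluates all the maps $T_i$. In feasibility problems one usually treats a single constraint at a time, in an order called the *control*. Which controls preserve weak convergence?

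The standard sufficient condition is that each index recurs with bounded gaps. It goes back to Browder [7], and is used for Bregman methods in Banach spaces by Bauschke, Borwein and Combettes [4]. Tseng's quasi-cyclic controls [19] allow slowly growing gaps, but in infinite dimensions his result locates only a weak cluster point. For arbitrary controls, Amemiya and Ando [2] proved weak convergence of products of finitely many orthogonal projections. The basic nonlinear result is the following; see [12] for related results in Banach spaces.

**Theorem 1.2** (Dye and Reich [13]). *If three closed convex subsets of a Hilbert space have a common point, then the successive metric projections onto them, taken in any order, converge weakly.*

Whether this holds for every finite number of sets is a long-standing question. It is discussed in [3] and recorded as open by Borodin and Kopecká [6]. We know of no later solution.

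We prove three results.

1. The step (1.1), applied to one constraint at a time, converges weakly under every *regular* control of *finite type* (Theorem 4.4; see Definitions 3.4 and 3.5). The assumptions on each constraint are those of Theorem 1.1. The assumption on $J$ is weakened so as to include $\ell_p$, $1<p\le2$.
2. For every control of finite type that is not regular, weak convergence fails for suitable relatively nonexpansive maps on $\ell_2$ (Theorem 4.8).
3. Theorem 1.2 is false for four sets (Theorem 4.9).

## 2 Methods

Section 3 collects known facts and defines the classes of controls. Section 4 contains the theorems and their proofs, and Sect. 5 compares them with earlier work.

The one-step estimate in Sect. 4.1 is that of [9, 10]. In Sect. 4.2 we order the weak cluster points by the amount of norm lost in the limit, and then use induction on the number of active constraints. Comparisons between successive weak cluster points of projection orbits appear in [6].

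In Sect. 4.3 we build a divergent orbit. Small perturbations in new directions, at rapidly decreasing scales, are also a feature of Paszkiewicz's linear examples (see [16]). A curve with Gaussian inner products is used by Bauschke and Tung [5]. The idea in Sect. 4.4 of steering an orbit between a hyperplane and a nearby convex set is due to Hundal [14].

## 3 Preliminaries

Throughout, $E$ is a uniformly smooth and 2-uniformly convex real Banach space. Its normalized duality map $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. The space $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is a bijection. Both $J$ and $J^{-1}$ are uniformly continuous on bounded sets [11]. For $p>1$ put $J_px=\|x\|^{p-2}Jx$, with $J_p0=0$.

Alber's functional is $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. In any smooth, strictly convex space it is positive for $x\ne y$. It satisfies
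$$2\langle z-x,Jy-Jx\rangle=\phi(z,x)+\phi(x,y)-\phi(z,y).\tag{3.1}$$
The generalized projection $\Pi_Cy$ is the minimizer of $\phi(\cdot,y)$ over a nonempty closed convex set $C$.

A map $T:E\to E$ with nonempty fixed point set $F(T)$ is *relatively nonexpansive* if it has the following two properties:

- $\phi(z,Tx)\le\phi(z,x)$ for all $z\in F(T)$ and $x\in E$;
- $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$ imply $x\in F(T)$.

**Lemma 3.1** (Alber [1]). *If $x=\Pi_Cy$, then $\langle z-x,Jy-Jx\rangle\le0$ for all $z\in C$.*

**Lemma 3.2** (Xu [20]). (i) *There is $\alpha>0$ such that $\phi(x,y)\ge\alpha\|x-y\|^2$ for all $x,y\in E$.*

(ii) *For each ball of $E^*$ there is a continuous, strictly increasing function $g$ with $g(0)=0$ such that, for $\xi,\xi'$ in the ball and $\beta\in[0,1]$,*
$$\|\beta\xi+(1-\beta)\xi'\|^2\le\beta\|\xi\|^2+(1-\beta)\|\xi'\|^2-\beta(1-\beta)g(\|\xi-\xi'\|).$$

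**Lemma 3.3** (Kohsaka and Takahashi [15]). *The map $S$ of Theorem 1.1 is relatively nonexpansive, and $F(S)=\bigcap_iF(T_i)$.*

Let $\Lambda$ be a finite or countable set. A *control* is a map $r:\mathbb N\to\Lambda$ that takes every value infinitely often. We say that $i$ *occurs* at time $k$ if $r(k)=i$.

**Definition 3.4.** A nonempty set $G\subset\Lambda$ is *linked* if, for each $i\in G$, there is $L_i$ such that every $k$ with $r(k)\in G$ is within distance $L_i$ of an occurrence of $i$. The control is *of finite type* if $\Lambda$ can be partitioned into finitely many linked sets $G_1,\dots,G_N$. We then fix such a partition and define the *reduced control* $\bar r:\mathbb N\to\{1,\dots,N\}$ by $r(k)\in G_{\bar r(k)}$. Its values are called *letters*.

Singletons are linked, so every control on a finite set is of finite type, with $\bar r=r$. The whole set $\Lambda$ is linked exactly when each index recurs with bounded gaps, and then we may take $N=1$.

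**Definition 3.5.** A control $\bar r:\mathbb N\to\{1,\dots,N\}$ is *irregular* if there are a nonempty set $I$ of letters and sequences $(a_j)_{j\ge1}$, $(b_j)_{j\ge1}$ in $I$ with the following properties. Every letter of $I$ appears infinitely often in $(a_j)$. For every $L$ there are adjacent finite intervals of integers $W_1<W_2<\dots<W_{L+1}$ in $[L,\infty)$ such that, for $1\le j\le L$,

- $(R_1)$ $a_j$ occurs at least $L$ times in $W_j$;
- $(R_2)$ $b_j$ does not occur in $W_j\cup W_{j+1}$.

Otherwise $\bar r$ is *regular*. A control of finite type is called regular or irregular according as its reduced control is.

For example, the control
$$1\,2\,3\ \ 1\,1\,2\,2\,3\,3\ \ 1\,1\,1\,2\,2\,2\,3\,3\,3\ \ldots\tag{3.2}$$
is irregular. Take $(a_j)=(1,2,3,1,2,3,\dots)$ and $b_j=a_{j+2}$, and let the $W_j$ be consecutive long runs. Corollary 4.5 gives classes of regular controls. Theorems 4.4 and 4.8 show that regularity does not depend on the partition.

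## 4 Main result

### 4.1 The sequential subgradient extragradient algorithm

For each $i\in\Lambda$, let $C_i\subset E$ be nonempty, closed and convex, and let $f_i:E\to E^*$ and $T_i:E\to E$.

**Algorithm 1.** Fix a control $r$, numbers $\tau\in(0,\alpha/K)$ and $\beta\in(0,1)$, and a point $v_1\in E$. Put
$$v_{k+1}=A_{f_{r(k)},\,C_{r(k)},\,T_{r(k)}}(v_k),\qquad k\ge1.$$

The assumptions are as follows.

- $(A_1)$ Each $f_i$ is monotone and $K$-Lipschitz, and each $T_i$ is relatively nonexpansive.
- $(A_2)$ With $\Omega_i=\mathrm{VI}(f_i,C_i)\cap F(T_i)$, the set $\Omega=\bigcap_{i\in\Lambda}\Omega_i$ is nonempty.
- $(A_3)$ For some $p>1$, the map $J_p$ is weakly sequentially continuous.

A pure fixed point step is obtained with $f_i=0$ and $C_i=E$. A pure variational inequality step is obtained when $T_i$ is the identity.

**Lemma 4.1.** *Under $(A_1)$ and $(A_2)$, the sequence $(v_k)$ is bounded, and:*

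(a) *$\phi(z,v_{k+1})\le\phi(z,v_k)$ for all $z\in\Omega_{r(k)}$;*

(b) *$\|v_{k+1}-v_k\|\to0$;*

(c) *for each $i$, every weak subsequential limit of $(v_k)_{r(k)=i}$ lies in $\Omega_i$.*

*Proof.* Let $y_k,H_k,t_k$ be the objects in (1.1) at step $k$, and write $f,C,T$ for the data of that step. Let $z\in\Omega_{r(k)}$. By Lemma 3.1, $z\in C\subset H_k$. Lemma 3.1 applied to $t_k$, together with (3.1), gives
$$\phi(z,t_k)+\phi(t_k,v_k)-\phi(z,v_k)\le2\tau\langle z-t_k,f(y_k)\rangle.$$
Since $t_k\in H_k$, (3.1) also gives
$$\phi(t_k,y_k)+\phi(y_k,v_k)-\phi(t_k,v_k)\le2\tau\langle t_k-y_k,f(v_k)\rangle.$$
By monotonicity, $\langle z-y_k,f(y_k)\rangle\le0$. So the sum of the right sides is at most $2\tau\langle t_k-y_k,f(v_k)-f(y_k)\rangle$. Lemma 3.2(i) and the Lipschitz condition now yield
$$\phi(z,Tt_k)\le\phi(z,t_k)\le\phi(z,v_k)-(\alpha-\tau K)\big(\|t_k-y_k\|^2+\|y_k-v_k\|^2\big).\tag{4.1}$$
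Convexity of $\|\cdot\|^2$ on $E^*$ gives $\phi(z,v_{k+1})\le\beta\phi(z,v_k)+(1-\beta)\phi(z,Tt_k)$, and (a) follows.

Take $z\in\Omega$. Then $\phi(z,v_k)$ converges, and the sequences $v_k,y_k,t_k,T_{r(k)}t_k$ are bounded. By (4.1) and Lemma 3.2(ii),
$$\|t_k-y_k\|\to0,\qquad\|y_k-v_k\|\to0,\qquad\|Jv_k-JT_{r(k)}t_k\|\to0.$$
Uniform continuity of $J^{-1}$ on bounded sets gives (b), and also $\|t_k-T_{r(k)}t_k\|\to0$.

Suppose $v_k\rightharpoonup u$ along a subsequence on which $r(k)=i$. Along it $t_k\rightharpoonup u$ and $y_k\rightharpoonup u$, so $u\in F(T_i)\cap C_i$. For $x\in C_i$, monotonicity and Lemma 3.1 give
$$\langle x-y_k,f_i(x)\rangle\ge\big\langle x-y_k,\ f_i(y_k)-f_i(v_k)+\tau^{-1}(Jv_k-Jy_k)\big\rangle\to0.$$
Thus $\langle x-u,f_i(x)\rangle\ge0$ for all $x\in C_i$. Replace $x$ by $u+\lambda(x-u)$, divide by $\lambda$ and let $\lambda\downarrow0$. This gives $u\in\mathrm{VI}(f_i,C_i)$. ∎

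### 4.2 Convergence under regular controls

Fix $p$ as in $(A_3)$. A *state* is a pair $X=(u,R)$ with $u\in E$ and $R\ge\|u\|$. It will record a weak limit together with the limit of the norms. Put
$$h=(R^p-\|u\|^p)^{1/p},\qquad\xi(X)=R^{2-p}J_pu,\qquad\eta(X)=R^{2-p}h^{p-1},$$
with $\xi(X)=0$ and $\eta(X)=0$ if $R=0$. Note that $\|\xi(X)\|\le R$ and $0\le\eta(X)\le R$. Define
$$\Phi(z,X)=\|z\|^2-2\langle z,\xi(X)\rangle+R^2,$$
so that $\Phi(z,(v,\|v\|))=\phi(z,v)$. Write
$$X\preceq X'\quad\text{if}\quad X=X'\ \text{ or }\ \eta(X')<\eta(X).$$
This is a partial order.

**Lemma 4.2.** *If $X=(u,R)$ and $X'=(u',R')$ are states and $\Phi(u,X')\le\Phi(u,X)$, then $X\preceq X'$.*

*Proof.* The space $E\oplus_p\mathbb R$ is smooth and strictly convex. In it, $(u,h)$ has norm $R$ and normalized duality image $(\xi(X),\eta(X))$. In particular $\langle u,\xi(X)\rangle=R^2-h\eta(X)$. If $\hat\phi$ is Alber's functional on this space, then
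$$
\begin{aligned}
\hat\phi\big((u,h),(u',h')\big)&=R^2-2\langle u,\xi(X')\rangle-2h\eta(X')+R'^2\\
&=\Phi(u,X')-\Phi(u,X)+2h\big(\eta(X)-\eta(X')\big).
\end{aligned}
$$
If $X\ne X'$, the left side is positive, and so $\eta(X')<\eta(X)$. ∎

The next lemma is the main step. It does not depend on the form of the algorithm.

**Lemma 4.3.** *Assume $(A_3)$. Let $\bar r:\mathbb N\to\{1,\dots,N\}$ be a regular control, let $F_1,\dots,F_N\subset E$, and let $(v_k)$ be a bounded sequence such that:*

(a) *$\phi(z,v_{k+1})\le\phi(z,v_k)$ for all $z\in F_{\bar r(k)}$;*

(b) *$\|v_{k+1}-v_k\|\to0$;*

(c) *for each $i$, every weak subsequential limit of $(v_k)_{\bar r(k)=i}$ lies in $F_i$.*

*Then $(v_k)$ converges weakly to a point of $\bigcap_iF_i$.*

*Proof.* **Step 1: limit states.** Let $R_0=\sup_k\|v_k\|$. Let $\mathcal K$ be the set of states $(u,R)$ with $R\le R_0$ and $u$ in the closed linear span of $(v_k)$. This span is separable and reflexive. Hence $\mathcal K$ is compact and metrizable when the first coordinate carries the weak topology. Fix a metric on it.

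By $(A_3)$, each $\Phi(z,\cdot)$ is continuous on $\mathcal K$. By weak lower semicontinuity of the norm, $\eta$ is upper semicontinuous on $\mathcal K$. Put
$$X_k=(v_k,\|v_k\|),\qquad\omega_k=\|v_{k+1}-v_k\|+\|Jv_{k+1}-Jv_k\|.$$
Then $\omega_k\to0$.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. A *moment* is a sequence $s=(s_\nu)$ of positive integers with $\lim_{\mathcal U}s_\nu=\infty$. Statements such as $s\le t$ or $\bar r(s)=i$ are understood to hold for all $\nu$ in some member of $\mathcal U$. Put $X(s)=\lim_{\mathcal U}X_{s_\nu}$. We write $u(s)$ for its first coordinate, $\eta(s)$ for $\eta(X(s))$, and $s\preceq t$ for $X(s)\preceq X(t)$. By (c) and metrizability,
$$\bar r(s)=i\quad\Longrightarrow\quad u(s)\in F_i.\tag{4.2}$$

Let $s\le t$, and let $I$ be a set of letters. Call $[s,t)$ an *$I$-interval* if
$$\lim_{\mathcal U}\ \sum\{\omega_k:\ s_\nu\le k<t_\nu,\ \bar r(k)\notin I\}=0.$$
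Call a letter *heavy* in $[s,t)$ if its number of occurrences in $[s_\nu,t_\nu)$ tends to infinity along $\mathcal U$. We use three simple facts.

- Subintervals of an $I$-interval are $I$-intervals.
- If $i$ is not heavy in an $I$-interval, then that interval is an $(I\setminus\{i\})$-interval, because $\omega_k\to0$.
- If $[s,t)$ is an $\emptyset$-interval, then $X(s)=X(t)$.

Put $F_I=\bigcap_{i\in I}F_i$. We always have $|\phi(z,v_{k+1})-\phi(z,v_k)|\le2(R_0+\|z\|)\omega_k$. Together with (a), this shows that $\Phi(z,X(t))\le\Phi(z,X(s))$ for every $I$-interval $[s,t)$ and every $z\in F_I$. By Lemma 4.2,
$$[s,t)\text{ is an }I\text{-interval and }u(s)\in F_I\quad\Longrightarrow\quad s\preceq t.\tag{4.3}$$

**Step 2: the induction.** We claim that $s\preceq t$ for every $I$-interval $[s,t)$. This is true for $I=\emptyset$. Let $I\neq\emptyset$, assume the claim for all proper subsets of $I$, and suppose that $[s,t)$ is an $I$-interval with $s\not\preceq t$.

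Call a moment $m$ *reachable* if $s\le m\le t$ and $s\preceq m$. For such $m$ we have $m\not\preceq t$. So (4.3) and the induction hypothesis give
$$u(m)\notin F_I,\quad\text{and every letter of }I\text{ is heavy in }[m,t).\tag{4.4}$$

Put $s^0=s$. Let $s^{j+1}_\nu$ be the least $k\ge s^j_\nu$ such that all letters of $I$ occur in $[s^j_\nu,k]$. Suppose $s^j$ is reachable. Then $s^{j+1}<t$ by (4.4). The letter $\bar r(s^{j+1})\in I$ does not occur in $[s^j,s^{j+1})$, so $s^j\preceq s^{j+1}$ by the induction hypothesis. Thus all $s^j$ are reachable, and $\eta(s^j)$ is nonincreasing.

Each $[s^j,s^{j+1})$ has a heavy letter in $I$. Otherwise all moments in $[s^j,s^{j+1}]$ would have the same state, and (4.2) would give $u(s^j)\in F_I$.

Let $I'$ be the set of letters of $I$ that are heavy in $[s^j,s^{j+1})$ for infinitely many $j$. We show that both $I'\ne I$ and $I'=I$ are impossible.

**Step 3: the case $I'\ne I$.** There is $j_0\ge1$ such that $[s^{j_0},s^j)$ is an $I'$-interval for all $j\ge j_0$. Choose decreasing sets $U_j\in\mathcal U$, $j\ge j_0$, with $U_j\subset[j,\infty)$, such that for $\nu\in U_j$
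$$s^{j+1}_\nu\le t_\nu,\qquad\operatorname{dist}\big(X_{s^{j+1}_\nu},X(s^{j+1})\big)\le\frac1j,$$
$$\sum\{\omega_k:\ s^{j_0}_\nu\le k<s^{j+1}_\nu,\ \bar r(k)\notin I'\}\le\frac1j.$$
Let $j(\nu)$ be the largest $j$ with $\nu\in U_j$, or $j_0$ if there is none. Then $\lim_{\mathcal U}j(\nu)=\infty$. Define moments by
$$m_\nu=s_\nu^{j(\nu)},\qquad m'_\nu=s_\nu^{j(\nu)+1}.$$
We have $s^j\le m\le m'\le t$ for every $j$, and $[s^{j_0},m')$ is an $I'$-interval.

By the induction hypothesis, $s^j\preceq m$ for $j\ge j_0$. So $m$ is reachable, and $\eta(m)\le\eta_*:=\inf_j\eta(s^j)$. On the other hand $X(m')=\lim_{\mathcal U}X(s^{j(\nu)+1})$, so upper semicontinuity gives $\eta(m')\ge\eta_*$.

If $m\le m''\le m'$, the induction hypothesis gives $m\preceq m''\preceq m'$. The three values of $\eta$ are therefore equal, and $X(m'')=X(m)$. Every letter of $I$ equals $\bar r(m'')$ for some such $m''$. By (4.2), $u(m)\in F_I$, contrary to (4.4).

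**Step 4: the case $I'=I$.** By (4.4), choose $c_j\in I$ with $u(s^j)\notin F_{c_j}$.

Consider the longest initial subinterval of $[s^j,s^{j+1})$ in which $c_j$ does not occur. It has a heavy letter in $I$. If it is the whole interval, this was shown in Step 2. If not, it has the form $[s^j,m)$ with $\bar r(m)=c_j$, and without a heavy letter in $I$ we would get $u(s^j)=u(m)\in F_{c_j}$. In the same way, the longest final subinterval in which $c_{j+1}$ does not occur has a heavy letter in $I$.

Count the occurrences of letters of $I$ in these two subintervals, and let $n_\nu$ be the smaller count. Cut $[s^j_\nu,s^{j+1}_\nu)$ into three adjacent pieces, so that the first and the last each contain $\lfloor n_\nu/3\rfloor$ such occurrences. Each piece has a heavy letter in $I$. The first omits $c_j$, the last omits $c_{j+1}$, and all three omit $\bar r(s^{j+1})$.

List the pieces for $j=0,1,2,\dots$ in order as $W_1,W_2,\dots$. Then each $W_l\cup W_{l+1}$ omits some $b_l\in I$. Since $I'=I$, each letter of $I$ is heavy in infinitely many pieces. So we can choose $a_l\in I$ heavy in $W_l$ in such a way that each letter of $I$ is chosen infinitely often.

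For a given $L$, Definition 3.5 imposes finitely many conditions, and each holds on a member of $\mathcal U$. They therefore hold simultaneously for some $\nu$. Thus $\bar r$ is irregular, a contradiction. This proves the claim.

**Step 5: conclusion.** Let $X$ and $X'$ be subsequential limits of $(X_k)$. Choose moments $s\le t\le s'$ with states $X,X',X$. Every interval is a $\{1,\dots,N\}$-interval, so $X\preceq X'\preceq X$, and $X=X'$. Hence $(X_k)$ converges in $\mathcal K$. In particular $(v_k)$ converges weakly, and by (c) its limit lies in every $F_i$. ∎

**Theorem 4.4.** *Let $E$ be a uniformly smooth and 2-uniformly convex real Banach space, and assume $(A_1)$–$(A_3)$. If $r$ is a regular control of finite type, then every sequence generated by Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof.* Put $F_c=\bigcap_{i\in G_c}\Omega_i$ for $1\le c\le N$. Lemma 4.1 gives boundedness and conditions (a) and (b) of Lemma 4.3.

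To check (c), let $v_{k_n}\rightharpoonup u$ with $\bar r(k_n)=c$, and let $i\in G_c$. Since $G_c$ is linked, there are $k'_n$ with $r(k'_n)=i$ and $|k'_n-k_n|\le L_i$. By Lemma 4.1(b), $v_{k'_n}\rightharpoonup u$. Lemma 4.1(c) then gives $u\in\Omega_i$. Hence $u\in F_c$, and Lemma 4.3 applies. ∎

**Corollary 4.5.** *Assume $(A_1)$–$(A_3)$, and let $r$ be of finite type. Algorithm 1 converges weakly to a point of $\Omega$ in each of the following cases.*

(i) *$N\le2$.*

(ii) *There is $m$ such that, for all letters $c<c'$, every interval containing $m$ occurrences of $c'$ contains an occurrence of $c$.*

(iii) *There is $m$ such that every interval on which $\bar r$ changes value at least $m$ times contains $m$ consecutive terms among which all $N$ letters occur.*

(iv) *$N=3$, and the runs on which $\bar r$ is constant have bounded length.*

*Proof.* Suppose that $I$, $(a_j)$, $(b_j)$ are as in Definition 3.5. Then $b_j\notin\{a_j,a_{j+1}\}$ for all $j$. So $|I|\ge2$ and $(a_j)$ is not constant, which forces $|I|\ge3$. This settles (i).

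In case (ii), take $j$ with $a_j=\max I$, and $L\ge\max(j,m)$. Then $b_j$ occurs in $W_j$, contrary to $(R_2)$.

In case (iii), take $L\ge m$ so large that $a_1,\dots,a_L$ changes value at least $m$ times. Then so does $\bar r$ on $W_1\cup\dots\cup W_L$. But any $m$ consecutive terms of this interval lie in some $W_j\cup W_{j+1}$, and so omit $b_j$.

In case (iv), for large $L$ each of $W_1,\dots,W_L$ contains at least two letters. By $(R_2)$ they all contain exactly the same two. This is impossible once $a_1,\dots,a_L$ takes three values.

So $r$ is regular in every case, and Theorem 4.4 applies. ∎

Case (ii) covers nested loops of arbitrary lengths. Case (iii) shows that the control (3.2) becomes regular if one sweep $1\,2\,3$ is inserted after each cycle.

### 4.3 Divergence under irregular controls

From now on all spaces are real Hilbert spaces. In $Q=L^2(\mathbb R)$ let $\psi_\theta(x)=(2/\pi)^{1/4}e^{-(x-\theta)^2}$, so that $\langle\psi_\theta,\psi_{\theta'}\rangle=e^{-(\theta-\theta')^2/2}$. Put
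$$q_0=0,\qquad q_t=\tfrac14e^{-1/t}\psi_{\log t}\quad(t=1,2,\dots).$$
Then $\|q_t\|\le\frac14$, $q_t\rightharpoonup0$, and
$$\langle q_{t+1}-q_t,q_s\rangle>0\qquad\text{for } t\ge0,\ s\ge\max(t,1).\tag{4.5}$$
For $t=0$ and for $s>t$, this is immediate from the formula for the inner products. For $s=t\ge1$ it follows from $\frac1{t(t+1)}\ge\frac1{2t^2}>\frac12\log^2(1+\frac1t)$.

Let $Y=\ell_2$. We regard $Q$ and $Y$ as orthogonal subspaces of $Q\oplus Y$.

**Lemma 4.6.** *Let $I$ be a finite set, and let $(a_j)$, $(b_j)$ be sequences in $I$ such that each element of $I$ appears infinitely often in $(a_j)$. There are integers $1=n_1<n_2<\cdots$, points $z_0=0,z_1,z_2,\dots$ in the unit ball of $Q\oplus Y$, and vectors $w_i^t\in Y$ ($i\in I$, $t\ge1$) with $\sum_{i\in I}w^t_i=0$, such that the following hold with $d_j=z_j-z_{j-1}$:*

(a) *$z_1\ne0$, $z_l\rightharpoonup0$, and $\|z_{n_t}-q_t\|\to0$;*

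(b) *$\langle d_j,z_l\rangle>0$ whenever $j,l\ge1$ and $a_j\ne b_l$;*

(c) *$\langle d_j,q_s\rangle>0$ whenever $1\le j\le n_s$;*

(d) *$\langle w_i^t,z_l\rangle=1$ if $1\le l<n_t$ and $b_l\ne i$, and $|\langle w^t_i,z_l\rangle|\le1/t$ if $l\ge n_t$.*

*Proof.* Put $n_0=0$. For $n_t<j\le n_{t+1}$, the $Q$-component of $d_j$ will be a positive multiple of $q_{t+1}-q_t$. By (4.5), this gives (c).

We work in stages. At the start of stage $t$:

- the points $z_1,\dots,z_{n_t-1}$ are final and have linearly independent $Y$-components;
- the point $z_{n_t}=q_t$ is provisional;
- (b) holds for $j,l\le n_t$.

For $t=1$ this is achieved by $z_1=q_1$.

At stage $t$, choose $z_l^*\in Y$ with $\langle z_l^*,z_m\rangle=\delta_{lm}$ for $1\le l,m<n_t$. Put
$$w_i^t=\sum_{1\le l<n_t}z_l^*\ -\ |I|\sum_{1\le l<n_t,\ b_l=i}z_l^*.$$
These vectors sum to zero and satisfy the first part of (d). Choose $0<\kappa_t\le1/(2t)$ such that $\kappa_t\|w_i^s\|\le1/t$ for all $i\in I$ and $s\le t$.

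Let $M$ be a large integer. Starting at $n_t+1$, take $M$ adjacent blocks of indices, on each of which $(a_j)$ takes every value in $I$. Let $n_{t+1}$ be the last index of the last block. If $j$ lies in a block where the value $a_j$ is taken $m_j$ times, put
$$d_j=\frac{q_{t+1}-q_t+w^t_{a_j}}{M\,|I|\,m_j}.$$
The sum over each block is $(q_{t+1}-q_t)/M$, so $z_{n_{t+1}}=q_{t+1}$. For $n_t\le l\le n_{t+1}$, the $Q$-component of $z_l$ lies on the segment $[q_t,q_{t+1}]$, and its $Y$-component has norm at most $\max_i\|w_i^t\|/M$. We take $M$ so large that this is less than $\kappa_t$.

We check the new cases of (b).

- Let $j>n_t$, $l<n_t$ and $a_j\ne b_l$. Then $\langle q_{t+1}-q_t+w_{a_j}^t,z_l\rangle\ge-\frac12+1>0$.
- Let $n_t\le l\le n_{t+1}$ and $j\le n_{t+1}$. Then $d_j$ is a positive multiple of one of the vectors $d_1,\dots,d_{n_t}$ or $q_{t+1}-q_t+w_i^t$ ($i\in I$). This finite list does not depend on $M$. By (4.5), each of its members has positive inner product with both $q_t$ and $q_{t+1}$. Hence $\langle d_j,z_l\rangle>0$ if $M$ is large enough.

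Now fix $M$ and perturb the $Y$-components of $z_{n_t},\dots,z_{n_{t+1}-1}$ so that those of $z_1,\dots,z_{n_{t+1}-1}$ become linearly independent. The perturbation can be arbitrarily small. So we can preserve the finitely many strict inequalities in (b), and keep the perturbed components of norm less than $\kappa_t$. These points are now final, and stage $t$ is complete.

For $n_t\le l<n_{t+1}$, the point $z_l$ has its $Q$-component on $[q_t,q_{t+1}]$ and its $Y$-component of norm less than $\kappa_t$. The $Q$-component of $z_{n_t}$ is $q_t$. This gives $\|z_l\|\le1$, assertion (a), and the second part of (d). ∎

**Lemma 4.7.** *Let $\bar r$ be irregular. There are a bounded sequence $(x_k)$ in a separable Hilbert space, which does not converge weakly, and a summable sequence $e_k>0$, such that $D_k=x_{k+1}-x_k$ satisfies $\|D_k\|^2\le e_k$ and*
$$\langle D_k,x_{k+1}-y\rangle\le e_k\tag{4.6}$$
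*whenever $y=0$, or $y\in\{x_m,x_{m+1}\}$ for some $m>k$ with $\bar r(m)=\bar r(k)$.*

*Proof.* **Step 1: preparation.** Take $I$, $(a_j)$, $(b_j)$ from Definition 3.5 and apply Lemma 4.6. For $i\in I$ put
$$B_i^t=\operatorname{conv}\big(\{0\}\cup\{z_l:l\ge1,\ b_l\ne i\}\cup\{q_s:s\ge t\}\big).$$
These sets lie in the unit ball and decrease as $t$ increases. By Lemma 4.6(b) and (c),
$$\langle d_j,y\rangle\ge0\qquad(j\le n_t,\ y\in B^t_{a_j}).\tag{4.7}$$

Choose $2\le t_1<t_2<\cdots$ such that
$$\|z_{n_{t_\nu}}-q_{t_\nu}\|\le2^{-\nu},\qquad\langle w_i^{t_{\nu+1}}-q_{t_\nu},y\rangle\ge-2^{-\nu}\quad(i\in I,\ y\in B_i^{t_{\nu+1}}).\tag{4.8}$$
It suffices to arrange the second inequality on the generators of $B_i^{t_{\nu+1}}$. For $y=z_l$ with $l<n_{t_{\nu+1}}$, the left side is at least $1-\frac14$. For the other generators the inequality holds once $t_{\nu+1}$ is large, by Lemma 4.6(d) and because $z_l\rightharpoonup0$ and $q_s\rightharpoonup0$.

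**Step 2: the path.** Let $\Gamma$ be a Hilbert space with orthonormal basis $(\varepsilon_m)_{m\ge1}$. We work in $Q\oplus Y\oplus\Gamma$ and put $\rho(u)=(4-\|u\|^2)^{1/2}$. Our points have the form
$$x_k=u_k+\zeta_k+\rho(u_k)\gamma_k,$$
where $u_k$ is in the unit ball of $Q\oplus Y$, $\zeta_k\in Y$, and $\gamma_k$ is a unit vector of $\Gamma$. Initially $u=\zeta=0$ and $\gamma=\varepsilon_1$. Let $D'_k$ be the component of $D_k$ in $Q\oplus Y$.

The path consists of rounds $\nu=1,2,\dots$. In round $\nu$ write $t=t_\nu$, $n=n_t$ and $w_i=w_i^{t_{\nu+1}}$, and let $M$ be an integer chosen below. The point $u$ goes once around the closed polygon
$$z_0,\ z_1,\ \dots,\ z_{n-1},\ q_t,\ 0.$$
The first $n$ edges are *outward* edges, and the last is the *return* edge. Each edge is traversed by a *move*, which is followed by a *turn*.

- In the move along the $j$th outward edge, $u$ makes $M$ equal steps, $\gamma$ is fixed, and $\zeta=0$. These steps carry the letter $a_j$.
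- In the move along the return edge, $u$ makes $M|I|$ equal steps and $\gamma$ is fixed. The steps carry the letters of $I$ in cyclic order. A step with letter $i$ adds $w_i/(M|I|)$ to $\zeta$. Thus $\zeta=0$ at the end of the move.
- In a turn, $u$ and $\zeta=0$ are fixed. The vector $\gamma$ goes from its current value $\varepsilon_m$ to $\varepsilon_{m+1}$ along the quarter circle, in $M$ steps of equal angle.

The sum $\lambda_\nu$ of $\|D'_k\|$ over the round does not depend on $M$. Put
$$\delta_\nu=\frac{2^{-\nu}}{1+\lambda_1+\dots+\lambda_\nu},$$
which decreases with $\nu$. The function $\rho$ is Lipschitz on the unit ball. So the round has $O(M)$ steps, each of length $O(1/M)$, and $\|\zeta\|=O(1/M)$, with constants depending only on $\nu$. Choose $M$ so that, in round $\nu$,
$$\|\zeta_k\|\le\delta_\nu,\qquad\sum\|D_k\|^2\le2^{-\nu}.\tag{4.9}$$

Each round visits $2\varepsilon_m$ and $z_1+\rho(z_1)\varepsilon_{m'}$, with $m,m'\to\infty$ as $\nu\to\infty$. So the bounded sequence $(x_k)$ will have the two distinct weak cluster points $0$ and $z_1$.

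**Step 3: the timing.** Suppose round $\nu-1$ is finished. Take intervals $W_j$ from Definition 3.5, with $L\ge\max(n,2M)$ and $L$ later than the end of that round.

For $1\le j\le n$, perform the $j$th outward move and its turn at the first $2M$ occurrences of $a_j$ in $W_j$. After $W_n$, perform each step of the return move at the next available occurrence of its letter. Then perform the last turn in the next $M$ steps. This ends the round. At all other times put $x_{k+1}=x_k$.

During $W_j$, the point $u$ lies on the $j$th outward edge. By $(R_2)$, the letters occurring there differ from $b_j$, and also from $b_{j-1}$ if $j>1$. At all other times of the round, $u\in[0,q_t]$. Hence
$$\text{if time }m\text{ is in round }\nu\text{ and }\bar r(m)=i\in I,\text{ then }u_m,u_{m+1}\in B_i^{t_\nu}.\tag{4.10}$$

**Step 4: the estimates.** Let $k$ be in round $\nu$. The points $x_k-\zeta_k$ lie on the sphere of radius 2. Moreover $\zeta$ changes only in the return move, where $u\in Q$. Therefore
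$$\langle D_k,x_{k+1}\rangle\le\tfrac12\|D_k\|^2+\delta_\nu\|D'_k\|.\tag{4.11}$$

Put $e'_k=2^{-\nu}/M$ for the steps of the last outward move, $e'_k=2^{-\nu}/(M|I|)$ for the steps of the return move, and $e'_k=0$ otherwise. We claim that
$$\langle D_k,x_l\rangle\ge-e'_k-\delta_\nu\|D'_k\|\qquad\big(l\in\{m,m+1\},\ m>k,\ \bar r(m)=\bar r(k)\big).\tag{4.12}$$
This is trivial if $D_k=0$.

Suppose step $k$ belongs to a turn. The inner product of $\gamma_{k+1}-\gamma_k$ with every later point of the same quarter circle is nonnegative. The same holds for points of later quarter circles, whose $\varepsilon_m$-coordinate vanishes for the starting vector $\varepsilon_m$ of this turn. So $\langle D_k,x_l\rangle\ge0$.

Now suppose step $k$ belongs to a move and has letter $i$. Put $B=B_i^{t_\nu}$ for an outward move, and $B=B_i^{t_{\nu+1}}$ for the return move. By (4.7) and (4.8),
$$\langle D'_k,y\rangle\ge-e'_k\qquad(y\in B).\tag{4.13}$$
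The endpoint $u^*$ of the edge lies in $B$, since $a_j\ne b_j$. There are three cases.

*Case 1: $x_l$ belongs to the same move.* The edge lies on a line $c+\mathbb Re$, with $\|e\|=1$ and $c\perp e$. During the move,
$$x-\zeta=c+R\,(e\cos\theta+\gamma_k\sin\theta),\qquad R=\rho(c),$$
where $\theta\in(0,\pi)$ varies monotonically. Hence
$$\langle D_k,x_l\rangle=R^2\big(\cos(\theta_l-\theta_{k+1})-\cos(\theta_l-\theta_k)\big)+\langle\zeta_{k+1}-\zeta_k,\zeta_l\rangle\ge-\delta_\nu\|D'_k\|.$$
This bound holds in particular at the last point $x^*$ of the move.

*Case 2: the move is finished, but the following turn is not.* Then, for some $\theta\in[0,\pi/2]$,
$$\langle D_k,x_l\rangle=\cos\theta\,\langle D_k,x^*\rangle+(1-\cos\theta)\langle D'_k,u^*\rangle.$$
So (4.12) follows from Case 1 and (4.13).

*Case 3: the following turn is finished.* Then $\gamma_l\perp\gamma_k$, so $\langle D_k,x_l\rangle=\langle D'_k,u_l+\zeta_l\rangle$. We have $\|\zeta_l\|\le\delta_\nu$, and $u_l\in B$ by (4.10). (After the return move and its turn, either $u_l=0$ or $m$ is in a later round.) So (4.12) follows from (4.13).

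Finally, put
$$e_k=\|D_k\|^2+e'_k+2\delta_\nu\|D'_k\|+2^{-k}.$$
The first three terms contribute at most $5\cdot2^{-\nu}$ in round $\nu$, so $(e_k)$ is summable. Inequalities (4.11) and (4.12) give (4.6). ∎

**Theorem 4.8.** *Let $r$ be an irregular control of finite type, and let $\beta\in(0,1)$. There are relatively nonexpansive maps $T_i:\ell_2\to\ell_2$ ($i\in\Lambda$) with a common fixed point, and a point $v_1$, such that Algorithm 1 with $f_i=0$ and $C_i=\ell_2$ does not converge weakly.*

*Proof.* Take $(x_k)$ in a Hilbert space $\mathcal H$, and $(e_k)$, from Lemma 4.7. For each letter $c$, let $F_c$ be the closed convex hull of $0$ and the weak subsequential limits of $(x_m)_{\bar r(m)=c}$. By (4.6),
$$\langle D_k,x_k-z\rangle\le e_k\qquad(z\in F_{\bar r(k)}).\tag{4.14}$$

Put $\mu_j=\sqrt{3e_j}/(1-\beta)$. Let $s_k\in\ell_2$ have $j$th coordinate $\mu_j\beta^{\max(k-j,0)}$. Let $s'_k$ be obtained from $s_k$ by setting its first $k$ coordinates to zero. Then
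$$s_{k+1}=\beta s_k+(1-\beta)s'_k,\qquad\|s_k\|^2-\|s'_k\|^2\ge\mu_k^2,$$
and $\|s_k\|$ decreases strictly to $0$. So the points $v_k=(x_k,s_k)$ of $\mathcal H\oplus\ell_2\cong\ell_2$ are distinct, and they do not converge weakly.

Define
$$S_cv_k=\Big(x_k+\frac{D_k}{1-\beta},\ s'_k\Big)\qquad\text{if }\bar r(k)=c.$$
At all other points let $S_c$ be the metric projection onto $F_c\times\{0\}$. Since $s'_k\ne s_k$ and $s_k\ne0$, we have $F(S_c)=F_c\times\{0\}$.

For $z\in F_c$ and $\bar r(k)=c$, (4.14) gives
$$\|S_cv_k-(z,0)\|^2-\|v_k-(z,0)\|^2\le\frac{2e_k}{1-\beta}+\frac{e_k}{(1-\beta)^2}-\mu_k^2\le0.$$
At the other points the corresponding inequality is a property of the projection.

Suppose $y_n\rightharpoonup y$ and $\|y_n-S_cy_n\|\to0$. After passing to a subsequence, there are two possibilities. Either $S_cy_n$ is the projection of $y_n$ for all $n$, or $y_n=v_{k_n}$ with $\bar r(k_n)=c$ for all $n$. In the second case $k_n\to\infty$, because no $v_k$ is fixed. In both cases $y\in F_c\times\{0\}$. Thus $S_c$ is relatively nonexpansive.

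Put $T_i=S_c$ for $i\in G_c$. These maps fix $0$. With $f_i=0$ and $C_i$ the whole space, Algorithm 1 reads $v_{k+1}=\beta v_k+(1-\beta)S_{\bar r(k)}v_k$. Our sequence satisfies this recursion. ∎

### 4.4 A convex feasibility problem with four sets

**Theorem 4.9.** *There are closed convex sets $Z_1,Z_2,Z_3,Z_4\subset\ell_2$ containing $0$, with $Z_4$ a hyperplane, a control $r:\mathbb N\to\{1,2,3,4\}$, and a point $y_1$, such that the sequence of metric projections $y_{n+1}=P_{Z_{r(n)}}y_n$ does not converge weakly.*

*Proof.* Apply Lemma 4.7 to the control $\bar r$ in (3.2). We first make the inequalities (4.6) strict.

In a new copy of $\ell_2$ with orthonormal basis $(\varepsilon_j)_{j\ge0}$, put
$$\sigma_j=\sqrt{2e_{j-1}}\,\varepsilon_{j-1}+\sqrt{2e_j}\,\varepsilon_j\quad(j\ge1,\ e_0=0),\qquad s_k=-\sum_{j\ge k}\sigma_j.$$
The series converges, $s_k\to0$, and $s_{k+1}-s_k=\sigma_k\ne0$. We have $\langle\sigma_k,\sigma_{k+1}\rangle=2e_k$, and $\sigma_k\perp\sigma_j$ for $j\ge k+2$. Hence $\langle\sigma_k,s-s_{k+1}\rangle=2e_k$ for $s=0$ and for $s=s_l$ with $l\ge k+2$.

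Replace $x_k$ by $(x_k,s_k)$, and keep the notation $x_k$, $D_k$. The new sequence lies in a separable Hilbert space $\mathcal H$, is bounded, and does not converge weakly. It has $D_k\ne0$. Call $x_m$ and $x_{m+1}$ the endpoints of step $m$. Then
$$\langle D_k,x_{k+1}-y\rangle\le-e_k\tag{4.15}$$
if $y=0$, or if $y=x_l$ with $l\ge k+2$ is an endpoint of a step with letter $\bar r(k)$.

Let $\Delta$ be the diameter of $\{x_k\}$. Put $h_1=1$. Given $h_k$, choose $h_{k+1}\in(0,h_k)$ such that
$$h_{k+1}\le\frac{(h_k-h_{k+1})e_k}{\|D_k\|^2},\qquad h_{k+1}\Big(1+\frac{\Delta}{\|D_{k+1}\|}\Big)\le h_k,\tag{4.16}$$
and such that
$$m_k:=\frac{\log(h_k/h_{k+1})}{\log(1+\kappa_k^2)},\qquad\text{where }\kappa_k=\frac{h_k-h_{k+1}}{\|D_k\|},$$
is a positive integer. This is possible because (4.16) holds for all small $h_{k+1}$, while $m_k$ depends continuously on $h_{k+1}$ and tends to infinity as $h_{k+1}\downarrow0$.

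Define affine functions on $\mathcal H$ by
$$g_k(y)=h_{k+1}+(h_k-h_{k+1})\frac{\langle D_k,x_{k+1}-y\rangle}{\|D_k\|^2}.$$
Then $g_k(x_k)=h_k$, $g_k(x_{k+1})=h_{k+1}$ and $\|\nabla g_k\|=\kappa_k$. By (4.15) and (4.16), $g_k(y)\le0$ for every $y$ allowed in (4.15). For $l<k$, (4.16) gives
$$g_k(x_l)\le h_k\big(1+\Delta/\|D_k\|\big)\le h_{k-1}\le h_l.$$
Thus $g_k(0)\le0$, and $g_k(x_l)\le h_l$ whenever $x_l$ is an endpoint of a step with letter $\bar r(k)$.

In $\mathcal H\oplus\mathbb R\cong\ell_2$ put $Z_4=\mathcal H\times\{0\}$ and
$$Z_i=\{(y,h):h\ge g_k(y)\text{ for all }k\text{ with }\bar r(k)=i\},\qquad i=1,2,3.$$
These sets are closed and convex, and they contain $0$. By the preceding paragraph, $Z_{\bar r(k)}$ contains the segment $\Sigma_k$ joining $(x_k,h_k)$ to $(x_{k+1},h_{k+1})$.

If $g_k(y)>0$, the projection of $(y,0)$ onto the half-space $\{h\ge g_k\}$ is $(y',g_k(y'))$. Here $y'-y$ is a positive multiple of $D_k$, and
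$$g_k(y')=\frac{g_k(y)}{1+\kappa_k^2}.$$
Start at $(x_k,0)$ and project alternately onto this half-space and onto $Z_4$. By the choice of $m_k$, we reach $(x_{k+1},0)$ after exactly $m_k$ double steps. All the projections onto the half-space in these steps lie on $\Sigma_k$. Since $\Sigma_k\subset Z_{\bar r(k)}\subset\{h\ge g_k\}$, they are also the projections onto $Z_{\bar r(k)}$. Therefore
$$(P_{Z_4}P_{Z_{\bar r(k)}})^{m_k}(x_k,0)=(x_{k+1},0).\tag{4.17}$$
Concatenate these products for $k=1,2,\dots$. The resulting orbit uses each set infinitely often and has $(x_k,0)$ as a subsequence. So it does not converge weakly. ∎

**Corollary 4.10.** *There are three nonexpansive maps on $\ell_2$ with a common fixed point, a starting point, and a control that runs cyclically through $1,2,3$ with finitely many repetitions of each index, for which Algorithm 1 with $\beta=\frac12$, $f_i=0$ and $C_i=\ell_2$ does not converge weakly.*

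*Proof.* Write $P_i=P_{Z_i}$. For $x,y$ in the subspace $Z_4\cong\ell_2$,
$$\langle P_4P_ix-P_4P_iy,x-y\rangle=\langle P_ix-P_iy,x-y\rangle\ge\|P_ix-P_iy\|^2\ge\|P_4P_ix-P_4P_iy\|^2.$$
So $T_i=2P_4P_i-\mathrm{Id}$ is nonexpansive on $Z_4$ and fixes $0$. The corresponding step of Algorithm 1 is $P_4P_i$, and (4.17) applies. ∎

## 5 Discussion

Assumption $(A_3)$ holds in $\ell_p$, $1<p\le2$. There $J_px=(|x_n|^{p-1}\operatorname{sgn}x_n)_n$, and a bounded sequence converges weakly exactly when it converges coordinatewise.

For $p<2$, the map $J$ itself is not weakly sequentially continuous on $\ell_p$, contrary to Remark 1 of [10]; see also [21]. Indeed, for the unit vectors $\varepsilon_n$ we have $\varepsilon_1+\varepsilon_n\rightharpoonup\varepsilon_1$, whereas $J(\varepsilon_1+\varepsilon_n)\rightharpoonup2^{2/p-1}J\varepsilon_1$. So Theorem 1.1 does not apply in these spaces, while Theorem 4.4 does.

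- Theorem 1.1 is the case of Theorem 4.4 with $p=2$ and the single triple $(f,C,S)$, by Lemma 3.3. The infinite series $S$ can be avoided: take $r(k)=i$ when $2^{i-1}$ is the largest power of 2 dividing $k$, and use the triples $(f,C,T_i)$.
- Theorem 4.4 goes beyond the bounded-gap condition of [4, 7]. By Corollary 4.5(i), the map $S$ may be applied at an arbitrarily sparse infinite set of steps. Alternatively, the same may be done with the extragradient step and its projection onto $C$. Cases (ii) and (iii) allow any finite number of linked sets, with inner loops of unbounded length.
- Theorems 4.4 and 4.8 together are exact. A control of finite type gives weak convergence for all spaces and data satisfying $(A_1)$–$(A_3)$ if and only if it is regular. Irregularity survives the insertion of arbitrarily long cyclic stretches between the intervals that witness it. So, for relatively nonexpansive maps, gaps that tend to infinity arbitrarily slowly, as allowed in [19], do not ensure weak convergence.
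- Metric projections in a Hilbert space satisfy conditions (a)–(c) of Lemma 4.3, and immediate repetitions of a projection may be deleted. Hence the regularity established in Corollary 4.5(i) and (iv) recovers Theorem 1.2. Theorem 4.9 shows that three is the largest possible number of sets. The examples in [14, 16] converge weakly and fail only to converge in norm.

The results have the following limits. Controls that are not of finite type are not treated. The weak continuity assumption is weakened but not removed, and $L_p[0,1]$ with $p\ne2$ is not covered. Necessity is proved in $\ell_2$, and the maps in Theorem 4.8 need not be continuous. For nonexpansive maps and for projections we obtain divergence under particular controls, not under every irregular one.

## 6 Conclusion

Under $(A_1)$–$(A_3)$, the Krasnoselskii-type subgradient extragradient step can be applied to one constraint at a time. Among controls of finite type, the regular ones are exactly those that guarantee weak convergence for all such data. Every control is regular when there are at most two constraints, and some controls fail when there are three. For metric projections in Hilbert space, weak convergence under arbitrary controls first fails with four convex sets.

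## References

1. Alber, Y.: Metric and generalized projection operators in Banach spaces: properties and applications. In: Kartsatos, A.G. (ed.) Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, pp. 15–50. Dekker, New York (1996)
2. Amemiya, I., Ando, T.: Convergence of random products of contractions in Hilbert space. Acta Sci. Math. (Szeged) **26**, 239–244 (1965)
3. Bauschke, H.H.: A norm convergence result on random products of relaxed projections in Hilbert space. Trans. Am. Math. Soc. **347**, 1365–1373 (1995)
4. Bauschke, H.H., Borwein, J.M., Combettes, P.L.: Bregman monotone optimization algorithms. SIAM J. Control Optim. **42**, 596–636 (2003)
5. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
6. Borodin, P.A., Kopecká, E.: Weak limits of consecutive projections and of greedy steps. Proc. Steklov Inst. Math. **319** (2022)
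7. Browder, F.E.: Convergence theorems for sequences of nonlinear operators in Banach spaces. Math. Z. **100**, 201–225 (1967)
8. Cai, G., Gibali, A., Iyiola, O.S., Shehu, Y.: A new double-projection method for solving variational inequalities in Banach spaces. J. Optim. Theory Appl. **178**, 219–239 (2018)
9. Censor, Y., Gibali, A., Reich, S.: The subgradient extragradient method for solving variational inequalities in Hilbert space. J. Optim. Theory Appl. **148**, 318–335 (2011)
10. Chidume, C.E., Nnakwe, M.O.: Convergence theorems of subgradient extragradient algorithm for solving variational inequalities and a convex feasibility problem. Fixed Point Theory Appl. **2018**, 16 (2018)
11. Cioranescu, I.: Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems. Kluwer, Dordrecht (1990)
12. Dye, J., Kuczumow, T., Lin, P.-K., Reich, S.: Convergence of unrestricted products of nonexpansive mappings in spaces with the Opial property. Nonlinear Anal. **26**, 767–773 (1996)
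13. Dye, J.M., Reich, S.: Unrestricted iterations of nonexpansive mappings in Hilbert space. Nonlinear Anal. **18**, 199–207 (1992)
14. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
15. Kohsaka, F., Takahashi, W.: The set of common fixed points of an infinite family of relatively nonexpansive mappings. In: Banach and Function Spaces II, pp. 361–373. Yokohama Publishers, Yokohama (2008)
16. Kopecká, E., Paszkiewicz, A.: Strange products of projections. Isr. J. Math. **219**, 271–286 (2017)
17. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
18. Ma, F.: A subgradient extragradient algorithm for solving monotone variational inequalities in Banach spaces. J. Inequal. Appl. **2020**, 26 (2020)
19. Tseng, P.: On the convergence of the products of firmly nonexpansive mappings. SIAM J. Optim. **2**, 425–434 (1992)
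20. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
21. Xu, H.K., Kim, T.H., Yin, X.: Weak continuity of the normalized duality map. J. Nonlinear Convex Anal. **15**, 595–604 (2014)
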